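\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\guc}{\gamma_{\rm uc}}
\newcommand{\gec}{\gamma_{\rm ec}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{The Phase Diagram of Random 1-in-$K$ Satisfiability at Large $K$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study random 1-in-$K$ satisfiability with average connectivity $\gamma$ and probability of negation $\epsilon\in[0,1/2]$, for every sufficiently large fixed $K$. Put $\guc=1/(2(K-1)\epsilon(1-\epsilon))$ and $\gec=\frac{e}{e-1}\ln K$. We prove that the SAT/UNSAT transition occurs exactly at $\guc$ if $\guc\le\gec-4$, and within distance $4$ of $\gec$ otherwise. For Exact Cover ($\epsilon=0$) it occurs within $2/\ln K$ of $\gec$. Inside the satisfiable phase, a polynomial algorithm finds a solution with probability bounded away from zero if $\gamma<\ln K-2\ln\ln K$, while all algorithms that are stable under resampling of clauses fail if $\gamma\ge\ln K+\ln\ln K+3$. Thus, in an interval of $\epsilon$, a phase that is hard for stable algorithms extends up to a threshold known in closed form, above which unit-clause propagation refutes the formula. The main tool is a method for turning almost exact covers into exact ones.
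\end{abstract}

\maketitle

\section{Introduction and motivation}

Two questions are asked of every random constraint satisfaction problem: where do solutions cease to exist, and where do they become hard to find? For $K$-SAT, the first was answered asymptotically in $K$ in \cite{AP}, exactly for large $K$ in \cite{DSS}, and very recently for all $K$ \cite{Car,OAI,KSAT}.

Much less is known for 1-in-$K$ SAT, where each clause must contain exactly one true literal. With symmetric negations the threshold is a percolation point of unit-clause propagation, and the problem is easy on both sides of it \cite{ACIM}. Without negations the problem is Exact Cover. Its threshold is known on regular graphs \cite{CFMR,Moore}. In the Poisson ensemble it lies between connectivities $1.638$ and $1.932$ for $K=3$ \cite{KM,KSM}, and to our knowledge even its leading behaviour in $K$ has not been established.

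Raymond, Sportiello and Zdeborov\'a \cite{RSZ} joined the two ensembles through the probability of negation $\epsilon$, in order to see how an easy problem turns into a hard one. For $K=3$ they showed that the unit-clause bound is the threshold when $\epsilon>0.2726$. For smaller $\epsilon$ they used the cavity method, which predicts a Hard-SAT phase near $\epsilon=0$. They also noted that their rigorous argument runs into difficulties for $K>3$.

Here we obtain the phase diagram rigorously, for all $\epsilon$, when $K$ is large. Experience with $(2+p)$-SAT \cite{MZKST,AKKK} suggests that hardness appears only after the transition has ceased to be of the 2-SAT type. We find the opposite order. As $\epsilon$ decreases, stable algorithms start to fail while the threshold is still exactly the unit-clause one.

\subsection{The model}

A formula has $N$ variables and $M=\lfloor\gamma N/K\rfloor$ clauses, each with $K$ \emph{slots}. Every slot independently holds a uniformly random variable, and is negated with probability $\epsilon\in[0,1/2]$. A clause is satisfied if exactly one of its slots holds a true literal. The parameters $K,\epsilon,\gamma$ are fixed, and both ``a.s.'' and $o(1)$ refer to $N\to\infty$. With probability bounded away from zero no clause repeats a variable, so by conditioning and monotonicity Theorem~\ref{th:sat} also holds in the ensemble of \cite{RSZ}. We put
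\[
\guc=\frac{1}{2(K-1)\epsilon(1-\epsilon)},\qquad \gec=\frac{e}{e-1}\ln K,\qquad u=\frac{\gamma}{\guc},
\]
with $\guc=\infty$ at $\epsilon=0$. We write $h$ for the binary entropy and $d(\cdot\|\cdot)$ for the binary relative entropy.

An algorithm is a map $\mathcal A$ from a formula and an independent random seed to an assignment. Let $F^\theta$ be obtained from $F$ by resampling each clause independently with probability $\theta$. We call $\mathcal A$ \emph{stable} if, with the same seed in both runs,
\[
\lim_{\theta\to0}\limsup_{N\to\infty}\PP\big({\rm dist}(\mathcal A(F),\mathcal A(F^\theta))>\nu N\big)=0\qquad\text{for every }\nu>0,
\]
where dist is the Hamming distance. Local algorithms of bounded radius are stable. This includes any rule based on a bounded number of iterations of belief or survey propagation.

We use two standard facts.
\begin{description}
\item[(F1)] If the exploration of a sparse random graph is dominated by a subcritical branching process whose offspring has an exponential moment, then a.s.\ every component has size $O(\ln N)$ and at most one cycle. Indeed, a given exploration closes two cycles with probability $O(N^{-2}\ln^4N)$. A double edge counts as a cycle.
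\item[(F2)] A connected formula with at most one cycle and with clauses of length at least $3$ is satisfiable. Go round the cycle, making the literal of each variable false in the next clause, and then extend the assignment outwards.
\end{description}

\subsection{Main results and organization of the paper}

Throughout, $K\ge K_0$, where $K_0$ is an absolute constant that we do not try to optimize, and $\epsilon\in[0,1/2]$ is arbitrary.

\begin{theorem}\label{th:sat}
The formula is
\begin{enumerate}
\item[(i)] a.s.\ unsatisfiable if $\gamma>\min(\guc,\ \gec+2/\ln K)$;
\item[(ii)] a.s.\ satisfiable if $\gamma<\min(\guc,\ \gec-4)$;
\item[(iii)] a.s.\ satisfiable if $\epsilon=0$ and $\gamma<\gec-2/\ln K$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:alg}
\begin{enumerate}
\item[(i)] If $\gamma>\guc$, then a.s.\ there is a variable both of whose values are refuted by unit-clause propagation.
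\item[(ii)] If $\gamma<\min(\guc,\ \ln K-2\ln\ln K)$, then a polynomial-time algorithm finds a solution with probability bounded away from zero.
\item[(iii)] If $\gamma\ge\ln K+\ln\ln K+3$, then there is $\zeta=\zeta(K,\gamma)>0$ such that the output of every stable algorithm a.s.\ violates more than $\zeta M$ clauses.
\end{enumerate}
\end{theorem}

We call the regions in Theorem~\ref{th:alg}(i) and (ii) Easy UNSAT and Easy SAT, and the satisfiable part of the region in (iii) Hard SAT. Writing $\epsilon=a/(2K\ln K)$, so that $\guc\sim a^{-1}\ln K$, we get three regimes for fixed $a$ and large $K$.

\begin{center}
\begin{tabular}{c|c|c}
 & SAT/UNSAT transition & satisfiable phase\\ \hline
$a>1$ & exactly $\guc$ & Easy SAT throughout\\
$1-1/e<a<1$ & exactly $\guc$ & Easy SAT, then Hard SAT from $\gamma\sim\ln K$\\
$0\le a<1-1/e$ & $\gec+O(1)$, below $\guc$ & Easy SAT, then Hard SAT from $\gamma\sim\ln K$
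\end{tabular}
\end{center}

The difficult part is satisfiability. The usual second moment method is suited to assignments with $N/K$ true variables, and these disappear near $\gamma=\ln K+1$. Near $\gec$ the first moment is dominated by assignments with about $eN/K$ true variables, of unusually low degree. The supply of such variables fluctuates from clause to clause, and an exactly-one constraint has no slack to absorb this. We therefore use the second moment only to satisfy most clauses. We then show that the remaining defects can be removed, by measuring their cost in units of auxiliary random constraints.

Several ingredients come from earlier work. The second moment computation extends that of \cite{CFMR,Moore} to several degrees. The comparison of last satisfiable times under deletions is inspired by the recent work on $K$-SAT \cite{OAI}, and the replacement of a strong constraint by many weak ones goes back to \cite{Fri}. We combine these with the spread lemma \cite{ALWZ,FKNP}. Theorem~\ref{th:alg}(iii) is an overlap gap argument \cite{Gam}, in the form given in \cite{HS}.

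Section~\ref{sec:bounds} proves the upper bounds and reduces the lower bounds to a statement on Exact Cover, which is proved in section~\ref{sec:cover}. Section~\ref{sec:alg} treats the Easy-SAT and Hard-SAT phases. The analysis of decimation is in appendix~\ref{app:uc}, and a sharp threshold lemma is in appendix~\ref{app:sharp}.

\section{Bounds on the SAT/UNSAT threshold}
\label{sec:bounds}

\subsection{Upper bound from unit-clause propagation}

We prove Theorem~\ref{th:alg}(i) by the argument of \cite{ACIM,RSZ}. We need only the rule that a true literal forces the other literals of its clause to be false. During its first $o(N)$ steps, the resulting cascade is approximated by a two-type branching process. With the types ordered as (True, False), its mean matrix is
\begin{equation}\label{eq:matrix}
\gamma(K-1)\begin{pmatrix}\epsilon(1-\epsilon)&(1-\epsilon)^2\\ \epsilon^2&\epsilon(1-\epsilon)\end{pmatrix},
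\end{equation}
with eigenvalues $u$ and $0$. If $u>1$ the process is irreducible and supercritical.

Explore the cascade breadth first, revealing the variable in a forced slot only when that slot is processed. With probability bounded below, after $N^{2/3}$ steps there are order $N^{2/3}$ waiting slots of each type. Their variables are independent and uniform, so a.s.\ two slots of opposite types hold the same variable. This is a contradiction.

The two values of a variable start their cascades from disjoint sets of occurrences. Discarding the clauses met by a cascade changes the parameters by $o(1)$. Hence each of $\ln N$ successive variables has both values refuted with conditional probability bounded below, and a.s.\ one of them does.

\subsection{Upper bound from the first moment}

An assignment with $\alpha N$ true variables makes a literal true with probability $p=\epsilon+(1-2\epsilon)\alpha$, and $h(\alpha)\le h(p)$. To complete the proof of Theorem~\ref{th:sat}(i) it is thus enough to show that
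\[
\Phi(p)=h(p)+\frac\gamma K\ln\big(Kp(1-p)^{K-1}\big)
\]
is negative on $(0,1)$ when $\gamma=\gec+2/\ln K$. (It tends to $-\infty$ at both ends.) Put $z=Kp=e^{1-s}$. From $h(p)\le p\ln(e/p)$ we get
\[
\frac{\Phi(p)}{p}\le\ln K-\gamma\Big(1-\frac1e\Big)+\frac\gamma K+\Big[s-\frac\gamma e\big(1-(1-s)e^s\big)\Big].
\]
The square bracket is nonpositive for $s\le0$. For $s>0$ it is at most $s-\gamma s^2/(2e)\le e/(2\gamma)<0.9/\ln K$. The first two terms add up to less than $-1.2/\ln K$, so $\Phi<0$.

\subsection{Lower bound: reduction to Exact Cover}

A \emph{positive formula} has $n$ variables and $m$ clauses of prescribed lengths $k_a\le K$. Its slots hold independent uniform variables and are not negated. Its mean length, connectivity and dispersion are
\[
k=\frac1m\sum_ak_a,\qquad g=\frac{mk}{n},\qquad \Delta=\frac1m\sum_a|k_a-k|.
\]
The lower bounds follow from three statements, proved in appendix~\ref{app:uc}, section~\ref{sec:cover} and appendix~\ref{app:sharp} respectively.

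\begin{proposition}\label{pr:uc}
Let $\gamma<\guc$ and $\gamma<g_0\le2\ln K$. With probability bounded away from zero, a randomized polynomial-time procedure assigns some variables and outputs a formula on the other $n\ge N/8$ variables, any solution of which completes a solution of the input. Given success, $n$ and the clause lengths, the output is distributed as a positive formula. It has all $k_a\ge K/16$, $k\ge K/8-O(\sqrt K)$, $\Delta\le K^{2/3}$ and $g=g_0+o(1)$.
\end{proposition}

\begin{proposition}\label{pr:cover}
A positive formula with all $k_a\ge K/16$,\[
\Delta\le K^{2/3}\qquad\text{and}\qquad\tfrac12\ln K\le g\le\tfrac{e}{e-1}\ln k-\frac1{\ln K}
\]
is satisfiable with probability at least $1/2$, for all $n$ larger than a constant depending on $K$.
\end{proposition}

\begin{lemma}\label{le:sharp}
If the probability of satisfiability is bounded away from zero at connectivity $\gamma'$, then it tends to one at every $\gamma<\gamma'$.
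\end{lemma}

For Theorem~\ref{th:sat}(ii), choose $\gamma'$ between $\gamma$ and $\min(\guc,\gec-4)$, and apply Proposition~\ref{pr:uc} at $\gamma'$ with $g_0=\gec-4$. Since $\frac e{e-1}\ln8<3.3$, Proposition~\ref{pr:cover} applies to the output. Lemma~\ref{le:sharp} concludes. For (iii), apply Proposition~\ref{pr:cover} directly at $\gamma'=\gec-2/\ln K$, and then Lemma~\ref{le:sharp}.

\section{Existence of exact covers}
\label{sec:cover}

In this section all formulas are positive. A \emph{packing} is an assignment with at most one true slot in each clause, and a \emph{hole} is a clause with no true slot. A solution is a packing without holes.

\subsection{Regular formulas}

Fix a finite set $J$ of integers $j\ge2$ and positive integers $D_j$, $j\in J$. In a \emph{regular formula}, each of $m$ clauses has $D_j$ slots of colour $j$. Independently for each $j$, the slots of colour $j$ are partitioned uniformly at random into groups of size $j$. The groups are the variables.

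\begin{lemma}\label{le:reg}
Suppose that $\sum_jD_j/(1+e^{j-1})>1$. As $m\to\infty$ along the multiples of a suitable integer, a regular formula a.s.\ has a packing with $o(m)$ holes.
\end{lemma}

\begin{proof}
Choose positive rationals $p_j\le1/(1+e^{j-1})$ with $\sum_jD_jp_j=1$. Index the slots of a clause by $s$, and put $p_s=p_j$ if $s$ has colour $j$. Let $X$ count the solutions in which, for each $s$, exactly $mp_s$ clauses have slot $s$ true.

A fixed set containing a fraction $p$ of the $S=mD_j$ slots of colour $j$ is a union of groups with probability $\binom{S/j}{pS/j}/\binom{S}{pS}$. With $H(p)=-\sum_sp_s\ln p_s$, this gives
\[
\ln\EE X=m\Big[H(p)-\sum_jD_j(1-1/j)h(p_j)\Big]+O(\ln m).
\]
Classify pairs of solutions by the empirical law $\mu(s,s')$ of their true slots. Both marginals of $\mu$ are $(p_s)$. Let $I(\mu)$ be its mutual information, let $q_s=\mu(s,s)$, and let $\bar q_j$ be the average of $q_s$ over colour $j$. Let $I_2(p,q)$ be the mutual information of two Bernoulli$(p)$ variables that both equal $1$ with probability $q$. The same count with four classes of slots shows that $\mu$ contributes to $\EE X^2/(\EE X)^2$ at most
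\begin{equation}\label{eq:second}
m^{O(1)}\exp\Big\{m\Big[-I(\mu)+\sum_jD_j(1-1/j)I_2(p_j,\bar q_j)\Big]\Big\}.
\end{equation}

We show that the bracket is nonpositive. Put $\alpha_s=q_s/p_s$. By data processing, $I(\mu)\ge\sum_sp_s\,d(\alpha_s\|p_s)$. As $I_2$ is convex in $q$, it suffices to prove
\begin{equation}\label{eq:local}
(1-1/j)\,I_2(p,\alpha p)\le p\,d(\alpha\|p)\qquad\text{for }p\le1/(1+e^{j-1}),\ \alpha\in[0,1].
\end{equation}
We have $I_2(p,\alpha p)=p\,d(\alpha\|p)+(1-p)\,d(\beta\|p)$, where $\beta=p(1-\alpha)/(1-p)$. The $\chi^2$ bound gives
\[
(1-p)\,d(\beta\|p)\le\frac{(\beta-p)^2}{p}=\frac{p(\alpha-p)^2}{(1-p)^2}\le\frac{p(\alpha-p)^2}{1-2p}.
\]
The refined Pinsker inequality \cite{OW} states that, for $p<1/2$ and all $\alpha$,
\[
d(\alpha\|p)\ge\frac{(\alpha-p)^2}{1-2p}\ln\frac{1-p}{p}.
\]
The logarithm is at least $j-1$. Thus $(1-p)\,d(\beta\|p)\le p\,d(\alpha\|p)/(j-1)$, which is (\ref{eq:local}).

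There are polynomially many $\mu$, so $\PP(X>0)\ge m^{-O(1)}$. Exchanging two slots between groups changes the least number of holes by at most $2\max J$. By Azuma's inequality this number is a.s.\ $O(m^{2/3})$.
\end{proof}

\subsection{Almost exact covers}

\begin{lemma}\label{le:almost}
Let $k\ge K/20$, $\Delta\le3K^{2/3}$ and $\frac13\ln K\le g\le\frac e{e-1}\ln k-1/(2\ln K)$. For large $n$, a positive formula has a packing with at most $mK^{-1/7}$ holes with probability at least $7/8$.
\end{lemma}

\begin{proof}
Let $\pi_i=e^{-g}g^i/i!$, and put
\[
J=\{j:\ g/4\le j-1\le g/2\},\qquad D_j=\lfloor k\pi_{j-1}\rfloor-1 .
\]
For $j\in J$, Stirling's formula gives $\pi_{j-1}\ge e^{-0.404g}/(e\sqrt g)$. Since $g\le1.582\ln K$, we have $D_j\ge K^{1/3}$.

The numbers $e^{-i}\pi_i$ equal $e^{-g(1-1/e)}$ times the Poisson$(g/e)$ probabilities, and $1/4<1/e<1/2$. So, for an absolute $c>0$,
\[
\sum_{j\in J}\frac{D_j}{1+e^{j-1}}\ge k\,e^{-g(1-1/e)}(1-K^{-c})>1 .
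\]
This is where the constant $e/(e-1)$ enters. Lemma~\ref{le:reg} applies, with a number of clauses $m'=m-O(1)$.

A.s.\ there are $n\pi_j+o(n)\ge mD_j/j$ variables of degree $j$, for each $j\in J$. Select $m'D_j/j$ of them at random and give colour $j$ to their slots. Set all unselected variables to False. By exchangeability of the slots, the colour classes are uniformly random disjoint sets of the given sizes. Given the classes, their partitions into variables are uniform and independent.

The number $d_{aj}$ of slots of colour $j$ in clause $a$ is hypergeometric, with mean $D_jm'k_a/(mk)\le20D_j$. Hence
\[
\EE\sum_a|d_{aj}-D_j|\le m\sqrt{20D_j}+mD_j\Delta/k+O(1)\le5mD_jK^{-1/6}.
\]
Identify the $m'$ clauses of a regular formula with $m'$ of our clauses. Given the colour classes, choose a colour-preserving bijection from the regular slots to our coloured slots that keeps as many slots as possible in their own clause. Call the other regular slots \emph{misplaced}. At most $\sum_a|d_{aj}-D_j|$ slots of colour $j$ are misplaced.

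Pulling back our partitions gives a random regular formula, independent of the set of misplaced slots. Take a uniformly random packing of it with the fewest holes. By symmetry, every slot of colour $j$ is true with the same probability $P_j$, and $\sum_jD_jP_j\le1$. Set to False every variable that has a misplaced slot. What remains is a packing of our formula, and its expected number of holes is at most
\[
o(m)+g\sum_jP_j\cdot5mD_jK^{-1/6}\le6g\,mK^{-1/6}.
\]
Markov's inequality finishes the proof.
\end{proof}

\subsection{Auxiliary constraints}

From now on $F$ is a formula as in Proposition~\ref{pr:cover}. Put
\[
\omega=K^{1/100},\qquad T=\lfloor mK^{-1/20}\rfloor,\qquad r_0=\lfloor mK^{-1/7}\rfloor .
\]
A \emph{pin} prescribes a value for a uniformly random variable; the value is True with probability $1/K$. A \emph{block} is the conjunction of a Poisson$(K\omega)$ number of independent pins. A \emph{test} is the disjunction of two independent blocks. We take a sequence of independent tests, independent of $F$.

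The first lemma says that an almost exact cover can pass many tests. The second says that tests are nevertheless very restrictive.

\begin{lemma}\label{le:tests}
For large $n$, with probability at least $3/4$, some packing of $F$ with at most $r_0$ holes passes the first $T$ tests.
\end{lemma}

\begin{proof}
The mean number of pins on a variable is $b=2TK\omega/n\le32g\,\omega K^{-1/20}\le K^{-1/26}$. Call a variable \emph{active} if it carries a True pin. Form a graph on tests, blocks, active variables and clauses. Join each test to its two blocks, each block to an active variable once for every pin on it, and each active variable to a clause once for every occurrence.

In the exploration of this graph, an active variable leads on average to $g$ clauses and to $b$ further blocks. A clause leads to at most $b$ further active variables. A block and its partner lead to at most $4\omega$ further active variables. Since $gb+4\omega b<1$, fact (F1) applies.

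Deleting the tests splits each component into \emph{clusters}. Regard the tests as edges between clusters. If they form a tree, at most one cluster contains a cycle, and we orient the edges away from it. Otherwise they form one cycle and all clusters are trees; we orient the cycle cyclically and the other edges away from it. For each test, choose the block at its head.

The chosen blocks lie in distinct acyclic clusters. Hence they do not prescribe opposite values to a variable, and they do not make two slots of a clause true. Set to True the variables that they prescribe to be True, and set all other pinned variables to False. All $T$ tests are now passed.

So far we have revealed only the slots that hold pinned variables. Now reveal the other variables of the satisfied clauses, set them to False, and reveal their occurrences. The unsatisfied clauses form a positive formula on the remaining variables.

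A.s.\ at most $2bm$ clauses and a fraction $O(gb)$ of the variables have been removed. So $k$ changes by a factor $1+O(gb)$, and $g$ changes by $O(g^2b)$, which is much smaller than $1/\ln K$. In each of the two rounds of revelation, every slot is lost independently with a common probability. The new lengths therefore differ from a common multiple of the old ones by at most $2\sqrt K$ on average, a.s., and the new dispersion is at most $3K^{2/3}$. Lemma~\ref{le:almost} supplies the rest of the packing.
\end{proof}

We will use the spread lemma \cite{ALWZ,FKNP} in the following form. A nonempty family of sets is \emph{$R$-spread} if every set $Y$ is contained in at most a fraction $R^{-|Y|}$ of its members. There is an absolute constant $C_0$ with this property: if the members of an $R$-spread family have at most $\ell$ elements, and each element is sampled independently with probability at least $C_0\ln(2\ell)/R$, then the sample contains a member with probability at least $1/2$.

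Let $\mathcal S\subset\{0,1\}^n$ and $K/16\le\ell\le K$. Some constraints \emph{kill} $\mathcal S$ if no element of $\mathcal S$ satisfies them all. A tuple $v\in[n]^\ell$ is \emph{blocked} if no $x\in\mathcal S$ is true at exactly one entry of $v$. Let $\mathcal S_v$ be the set of $x\in\mathcal S$ that are false at all entries of $v$.

\begin{lemma}\label{le:kill}
(a) If at least a fraction $q$ of the tuples is blocked, then one test kills $\mathcal S$ with probability at least $(q/100)^2$.

(b) Let $2\le\rho\le\sqrt n$ be an integer, and let $n$ be large. For all blocked tuples $v$, with at most $\rho^{-24}n^\ell$ exceptions, $4\rho^2$ tests kill $\mathcal S_v$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
(a) A block has at least $\ell$ pins with probability at least $1/2$. Its first $\ell$ pins lie on a blocked tuple with probability at least $q$, and exactly one of them is True with probability at least $1/(16e)$. So a block kills $\mathcal S$ with probability at least $q/100$. A test kills $\mathcal S$ when both its blocks do.

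(b) Let $Q$ be the family of exceptions, viewed as $\ell$-subsets of $[\ell]\times[n]$. Suppose that $|Q|>\rho^{-24}n^\ell$. Write $Q_Y=\{v\setminus Y:\ Y\subset v\in Q\}$, and choose $Y$ to maximize $|Q_Y|(n/\rho)^{|Y|}$. By maximality, $Q_Y$ is $(n/\rho)$-spread. Also
\[
\rho^{-24}n^\ell<|Q|\le|Q_Y|(n/\rho)^{|Y|}\le\rho^{-|Y|}n^\ell,
\]
so $|Y|<24$. Fix $v\in Q$ containing $Y$.

Take $\rho$ blocks, give each pin an independent uniform position in $[\ell]$, and split the pins at random into $\lfloor\sqrt\omega\rfloor$ batches. The batches are independent. Each contains every element of $[\ell]\times[n]$ independently, with probability at least $\rho\sqrt\omega/(2n)\ge C_0\ln(2\ell)\rho/n$. So, with probability at least $1/2$, a given batch contains some $P\in Q_Y$.

Choose $P$, and one pin for each of its elements, without looking at the prescribed values. Exactly one of these pins is True with probability at least $(\ell-24)/(eK)\ge1/50$. In that case, an element of $\mathcal S_v$ obeying the pins would be true at exactly one entry of the blocked tuple $Y\cup P$, which is impossible. Hence the $\rho$ blocks kill $\mathcal S_v$ with probability at least $1-0.99^{\lfloor\sqrt\omega\rfloor}\ge3/4$.

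It remains to replace blocks by tests. If one block kills some set with probability $f$, then $t$ tests kill it with probability at least
\[
1-(1-f^2)^t\ge\frac{tf^2}{1+tf^2}\ge f-\frac1t .
\]
Replace the $\rho$ blocks one at a time by $t=4\rho$ tests each, conditioning on all the other constraints. The total loss in probability is at most $1/4$. So $v$ is not an exception, a contradiction.
\end{proof}

\subsection{Removing the holes}

We now prove Proposition~\ref{pr:cover}. Let $\tau_r$ be the least $t\ge0$ such that no packing with at most $r$ holes passes the first $t$ tests. These times are a.s.\ finite and nondecreasing in $r$, and $F$ is unsatisfiable exactly when $\tau_0=0$. Define $\tau_r^a$ in the same way, except that a hole at clause $a$ is not counted. We claim that, for an absolute constant $C$,
\begin{equation}\label{eq:gain}
\PP(\tau_r^a-\tau_r>t)\le Ct^{-2}\qquad\text{for all }r,\ a\text{ and }1\le t\le T .
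\end{equation}

Let $v\in[n]^{k_a}$ be the tuple of variables of clause $a$. Let $\mathcal S(t)$ be the set of packings of $F-a$ that have at most $r$ holes and pass the first $t$ tests. These sets decrease with $t$, and they are independent of $v$. At time $\tau_r$ the tuple $v$ is blocked. From then on, an element of $\mathcal S(t)$ is a packing of $F$ only if it is false on $v$. So $\tau_r^a$ is the first time $t\ge\tau_r$ at which $\mathcal S(t)_v$ is empty.

Fix an integer $2\le\rho\le\sqrt n$ and put $q=\rho^{-6}$. Let $\sigma$ be the first time at which at least a fraction $q$ of the tuples is blocked. It is independent of $v$. If $\tau_r^a-\tau_r>4\rho^3$, then one of the following events occurs.
\begin{enumerate}
\item $\tau_r<\sigma$. Then $v$ is blocked at time $\sigma-1$, which has probability at most $q$.
\item $\mathcal S(\sigma+q^{-3})$ is nonempty. By Lemma~\ref{le:kill}(a), this has probability at most $\exp(-10^{-4}/q)$.
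\item $v$ is an exception in Lemma~\ref{le:kill}(b) at some time in $[\sigma,\sigma+q^{-3}]$. This has probability at most $(q^{-3}+1)\rho^{-24}\le2q$.
\item $v$ is not an exception at time $\tau_r$, but the next $4\rho^3$ tests do not kill $\mathcal S(\tau_r)_v$. Splitting them into $\rho$ groups bounds the probability by $2^{-\rho}$.
\end{enumerate}
Indeed, if the first two events fail, then $\tau_r\in[\sigma,\sigma+q^{-3}]$. The four probabilities add up to $O(\rho^{-6})$, and (\ref{eq:gain}) follows.

Now suppose that $\tau_{r+1}-\tau_r>t$. At time $\tau_{r+1}-1$, some packing that passes the tests has exactly $r+1$ holes. Each of these holes $a$ satisfies $\tau_r^a\ge\tau_{r+1}$. Summing (\ref{eq:gain}) over $a$ gives
\[
(r+1)\,\PP(\tau_{r+1}-\tau_r>t)\le Cm\,t^{-2}.
\]
Hence $\EE\min(\tau_{r+1}-\tau_r,T)=O\big(\sqrt{m/(r+1)}\big)$, and
\[
\EE\sum_{r<r_0}\min(\tau_{r+1}-\tau_r,T)=O(\sqrt{mr_0})=O(mK^{-1/14}),
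\]
with absolute constants. If $\tau_0=0$ and $\tau_{r_0}>T$, the sum is at least $T$. By Markov's inequality this has probability $O(K^{1/20-1/14})$, which is less than $1/4$. By Lemma~\ref{le:tests}, $\PP(\tau_{r_0}\le T)\le1/4$. Therefore $\PP(\tau_0=0)\le1/2$. \hfill$\square$

\section{The Easy-SAT and Hard-SAT phases}
\label{sec:alg}

\subsection{A polynomial algorithm}

We prove Theorem~\ref{th:alg}(ii). Apply Proposition~\ref{pr:uc} with $g_0=\ln K-2\ln\ln K$. In the resulting positive formula, call a slot a \emph{leaf} if its variable occurs nowhere else. This has probability $e^{-g_0}+o(1)=\ln^2K/K+o(1)$. So a.s.\ the fraction of clauses without a leaf is at most $\phi=2\exp(-\ln^2K/16)$.

Call the variables in the first three slots of the leafless clauses \emph{candidates}. Consider the graph formed by the candidates and the clauses that contain them. Given the set of leaves and the degrees, the other slots are grouped into variables uniformly at random.

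Explore the graph in units, each consisting of a leafless clause and its three candidates. A unit leads to a new one only if another leafless clause lies within distance $4$ of its own in the factor graph. The mean number of these is at most $K^{O(1)}\phi<1$. By (F1), a.s.\ every component has at most one cycle.

Each leafless clause has at least three slots in this graph. As in (F2), we can assign the candidates so that every leafless clause has exactly one true slot and every other clause has at most one. Set all other variables to False. Finally, in each clause that is still unsatisfied, change one leaf to True. This gives a solution. \hfill$\square$

\subsection{Failure of stable algorithms}

We prove Theorem~\ref{th:alg}(iii). Say that $\mathcal A$ \emph{succeeds} if its output violates at most $\zeta M$ clauses. Suppose that this has probability at least $\delta>0$ along a subsequence. Put $\nu=1/(2\gamma K)$.

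One resampling step is the composition of two reversible half steps. So $\mathcal A$ succeeds on both $F$ and $F^\theta$ with probability at least $\delta^2$. By stability we can fix $\theta>0$ so that, with probability at least $\delta^2/2$, it succeeds on both and the outputs are within distance $\nu N$. Call such a step \emph{good}.

Let $F_0,\dots,F_R$ be successive resamplings, where $R$ is a power of $2$ with $(1-\theta)^R\le1/2$. By reversibility and the Cauchy--Schwarz inequality at the midpoint, doubling the length of the chain at worst squares the probability that all steps are good. Thus all $R$ steps are good with probability at least $(\delta^2/2)^R$. We show that this probability tends to zero.

Let $x_i=\mathcal A(F_i)$, and let $U_i$ be the set of variables on which $x_0$ and $x_i$ differ. If all steps are good, then either some $U_i$ has size $zN/K$ with $1/\gamma\le z\le2/\gamma$, or $|U_R|<N/(\gamma K)$. Condition on the seed and on which clauses have been resampled by step $i$. Fix a possible value $U$ of $U_i$, of size $zN/K$.

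In the first case, we use that a clause satisfied by both $x_0$ and $x_i$ has $0$ or $2$ slots in $U$, whatever its signs. A random clause has this property with probability at most
\[
\varphi=\exp\big(-z(1-2/K)+z^2/2\big),
\]
and $\varphi\ge1/2$. Given $F_0$, a resampled clause is satisfied by $x_0$ flipped on $U$ with probability at most $(1-1/K)^{K-1}\le1/2$. At most $2\zeta M$ clauses fail their respective condition. The probability that $U$ occurs is therefore at most $e^{Mh(2\zeta)}\varphi^{(1-2\zeta)M}$.

There are at most $(eK/z)^{zN/K}$ sets $U$. At $\zeta=0$, the exponent in the union bound is at most
\[
\frac{zN}{K}\Big[\ln K+\ln\gamma+2-\gamma(1-2/K)\Big].
\]
The bracket is negative for $\gamma\ge\ln K+\ln\ln K+3$. So the bound is exponentially small when $\zeta$ is small enough in terms of $K$ and $\gamma$.

In the second case there are at most $e^{2N/K}$ sets $U$. A.s.\ at least $M/3$ clauses have been resampled by step $R$. Each $U$ then occurs with probability at most $e^{Mh(\zeta)}2^{-(1/3-\zeta)M}$, and the union bound is again exponentially small. \hfill$\square$

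\section{Discussion and conclusions}

For large $K$, the passage from the symmetric ensemble to Exact Cover takes place in two separate steps. Near $\epsilon=1/(2K\ln K)$ a Hard-SAT phase opens below the threshold. Only near $\epsilon=(1-1/e)/(2K\ln K)$ does the threshold leave the unit-clause line.

Between these two values, at every connectivity other than $\guc$, satisfiability is decided correctly a.s.\ by running unit-clause propagation from each variable and answering SAT if it finds no refutation. Yet no stable algorithm finds a solution just below the threshold. A simple mechanism for the transition therefore does not imply that solutions are easy to find. For Exact Cover, the Easy-SAT phase ends at a fraction $1-1/e$ of the threshold, to leading order in $K$.

The results have limits. They require large $K$, and give no new information on $K=3$. When $\guc>\gec-4$ we confine the transition to a window, and do not prove that it has a limit or agrees with the one-step replica-symmetry-breaking value. Our search algorithm is shown to succeed only with probability bounded away from zero. Hardness is proved for stable algorithms, and not for all polynomial ones. A natural next step is to replace Lemma~\ref{le:almost} by a count of clusters, and to use the removal of holes to reach the exact threshold of Exact Cover.

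\appendix

\section{Elimination of the negations by decimation}
\label{app:uc}

We prove Proposition~\ref{pr:uc}.

\subsection{The procedure}

Reveal all signs, and keep the variables in the slots hidden. We maintain \emph{residual clauses} and a \emph{queue} of slots, each with a value demanded of its variable. To \emph{dissolve} a clause at a slot is to declare the literal in that slot true and the others false, to remove the clause, and to queue its unassigned slots with the corresponding demands. Each step has three parts.
\begin{enumerate}
\item If the queue is empty, make a \emph{free move}. If some residual clause has a negative slot, dissolve it there. Otherwise, dissolve a clause of length less than $K/16$ at any slot. If neither is possible, stop.
\item Remove a slot from the queue, assign its variable as demanded, and reveal the other occurrences of that variable. Abort if it occurs in the queue or twice in one residual clause.
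\item Dissolve each clause in which its literal is true. Where its literal is false, delete the slot; if only one slot is left, dissolve the clause at that slot.
\end{enumerate}
After $t$ steps put $n=N-t$, $x=t/N$ and $y=1-x$. The hidden variables remain independent and uniform on the $n$ unassigned ones. We follow the process for $x\le7/8$.

If the queue has length $Q_t$, the step does not abort with probability at least $\exp(-O((Q_t+1)/N))$. We analyze the chain in which every step is conditioned not to abort. It suffices to show that this chain a.s.\ stops before $x=7/8$ in a suitable state, and that $\sum_tQ_t=O(N)$ with probability at least $1/2$.

In this chain, a residual clause of length $\ell$ is hit with probability $\ell/(n+\ell-1)$, at a uniform slot and independently of the other clauses. Give each clause a \emph{shadow}, which loses slots by this rule whether or not the clause has been dissolved. A residual clause equals its shadow, and the shadows are independent.

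By the law of large numbers, a.s.\ and uniformly in $t$, the numbers of shadows of each composition are within $o(N)$ of their means when every slot survives independently with probability $y$. We stop the analysis if this estimate fails.

\subsection{Subcriticality and termination}

Give weight $1$ to the demand False, and weight $w=\min\{(1-\epsilon)/\epsilon,\,K^2\}\ge1$ to the demand True. Put $u'=\max(u,3/4)<1$.

The mean numbers of slots queued because a literal became true are bounded, up to $o(1)$, by $y$ times the matrix (\ref{eq:matrix}). Relative to the weight of the processed slot, their mean weight is at most
\[
y\gamma(K-1)\big[\epsilon(1-\epsilon)+(1-\epsilon)^2/w\big]\qquad\text{or}\qquad y\gamma(K-1)\big[\epsilon(1-\epsilon)+\epsilon^2w\big],
\]
for True and False respectively. Both equal $uy$ if $w=(1-\epsilon)/\epsilon$. Otherwise the first is at most $y(u/2+\gamma/K)$ and the second is at most $uy$. So both are at most $u'y$.

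A false literal queues a slot only in a clause of length $2$. There are at most $M\binom K2y^2x^{K-2}+o(N)$ of these. They contribute mean weight at most $\gamma K^3x^{K-2}+o(1)\le x/12+o(1)$. Altogether, processing a slot replaces its weight, in the mean, by at most
\[
\lambda(y)=u'y+x/12+o(1)\le u'+o(1)
\]
times that weight.

The weight of the queue thus has uniformly negative drift when it is positive. Its increments have bounded exponential moments, and a free move adds at most $K^3$, only to an empty queue. By the drift theorem \cite{Haj}, $Q_t$ has an exponential tail, uniformly in $t$. In particular $\EE\sum_tQ_t=O(N)$.

Suppose that the process reaches $y=1/4$. From then on $\lambda\le1/3+o(1)$. Let $W$ be the weight that free moves add afterwards, up to $y=1/8$. Summing over all negative slots of the shadows at $y=1/4$ shows that moves at negative slots contribute at most
\[
N\big[\gamma\epsilon y+\gamma(K-1)y^2\big(\epsilon(1-\epsilon)+\epsilon^2w\big)\big]+o(N)\le N(1/K+1/16).
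\]
A shadow has fewer than $K/16$ slots at $y=1/8$ with probability at most $e^{-K/64}+o(1)$. So moves on short clauses contribute at most $2K^3e^{-K/64}M$. Hence $W\le0.07N$.

Let $V$ be the weight processed in the same period. Martingale concentration gives $V\le W+V/3+o(N)$ a.s., so $V<N/8$. Every step processes weight at least $1$. The procedure therefore stops at some $y>1/8$.

At that time the residual clauses have no negations and have length at least $K/16$. Comparison with the shadows shows that they have at most $\gamma yN+o(N)$ slots, and that $\sum_a|k_a-Ky|\le M\sqrt K$. Add independent positive clauses of length $\lfloor Ky\rfloor$ until the connectivity reaches $g_0$. There are then at least $M/8$ clauses, so $k=Ky+O(\sqrt K)$ and $\Delta=O(\sqrt K)$. \hfill$\square$

\section{From positive probability to almost sure satisfiability}
\label{app:sharp}

Lemma~\ref{le:sharp} is an instance of the known sharp threshold results for Boolean constraints \cite{Fri,Ist}. We include the argument for our ensemble.

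We use Bourgain's theorem (the appendix of \cite{Fri}; see \cite[\S10.5]{OD} for general product spaces). Let $f$ be a Boolean function of independent identically distributed coordinates, with variance at least $c>0$ and total influence at most $C$. Then there are $B,\eta>0$, depending only on $c$ and $C$, such that with probability at least $\eta$ the input has at most $B$ coordinates whose values shift the conditional mean of $f$ by at least $\eta$.

Let $P_M$ be the probability of satisfiability with $M$ clauses. If the lemma fails, then along a subsequence $P_M\in[c,1-c]$ for all $M$ in an interval of length $\Theta(N)$. By averaging, some $M$ in this interval satisfies
\[
P_{M-1}-P_M=O(1/N),\qquad P_{M-L}-P_{M+L}=o(1),\qquad L=\lfloor\ln N\rfloor .
\]
The first estimate bounds the total influence of the clauses. By the second, conditioning on $B$ clauses can raise the probability of satisfiability only by $o(1)$. So the clauses given by Bourgain's theorem lower it. A.s.\ any $B$ clauses have at most one cycle in each component, and hence are satisfiable by (F2).

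Fix such clauses and an assignment satisfying them. Imposing that assignment is a stronger constraint than the clauses. By symmetry, there are $b\le BK$ values with the following property. With probability at least $\eta/2$, a formula with $M-O(1)$ clauses is satisfiable, but becomes unsatisfiable when $b$ independent uniform variables are given these values.

Now draw $b$ independent groups of $K$ variables. By Jensen's inequality, applied once for each group, with probability at least $(\eta/2)^{K^b}$ the same event holds for all $K^b$ ways of taking one variable from each group. A satisfied clause without negations contains both a true and a false variable. Hence $b$ new random clauses destroy satisfiability with probability at least $2^{-Kb}(\eta/2)^{K^b}$. This contradicts $P_{M-L}-P_{M+L}=o(1)$. \hfill$\square$

\end{document}
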